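# A Square-Root Law for the Memory Cost of Improving on Differential Eligibility Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

*Differential eligibility vectors* (DEV) estimate an advantage function without storing a value function. In this paper we determine how much memory is needed to do better. We consider the uniform policy on two actions and a one-parameter advantage. The MDP has $S$ states, a near-uniform stationary distribution, hitting times $O(S)$, and bounded rewards, values, TD-errors and expected traces. Let $H=1/(1-\gamma^2)$ be large. From a stationary trajectory of $n\ge H$ steps, DEV achieves mean squared error at most $(1+o(1))H/n$. We prove that, for $n\geq S$ and $n\gg H^5$, no one-pass algorithm with $o(S/H^2)$ bits improves on this in the worst case, even in the leading constant. More generally, once $n$ exceeds a fixed polynomial in $S$ and $H$, the least worst-case squared error achievable at constant confidence with $m\ge C\log n$ bits is $\min\{H,1+\sqrt{S/m}\}/n$, up to a factor $O(\sqrt{\log n})$.

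## 1 Introduction

Methods for estimating advantages fall into two families. Those in the first learn a value function and read the advantage off its temporal differences (Peters, Vijayakumar, and Schaal 2005; Bhatnagar et al. 2007). They pool information across visits to a state, which can remove the dependence of the error on the horizon (Cheikhi and Russo 2023). However, they must store a function of the state. Those in the second correlate rewards with a trace of past actions (Baxter and Bartlett 2001). In particular, Melo (2011) showed that *differential eligibility vectors* (DEV) recover the advantage with no auxiliary function. These methods need almost no memory, but their variance grows with the horizon.

In this paper we ask whether a better algorithm could combine the accuracy of the first family with the economy of the second. To cover every possible form of auxiliary function, we simply count bits. For a class of well-conditioned two-action MDPs with $S$ states and horizon $H$, and for polynomially long trajectories, we find three regimes:

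- With $m\ll S/H^2$ bits, nothing improves on DEV in the worst case. It is minimax optimal, including the constant, as $H\to\infty$.
- Between $S/H^2$ and $S$ bits, the optimal squared error is $\sqrt{S/m}/n$, up to a logarithmic factor.
- Beyond $S\log n$ bits it is of order $1/n$, whatever the horizon.

The target is a single number, so the memory is needed only for auxiliary quantities. The lower bounds persist however often the states are visited. The matching algorithm holds values and expected traces for a rotating subset of the states.

## 2 Background

We consider MDPs with state space $\mathcal X=\{0,\dots,S-1\}$, where $S=2N\ge8$, actions $\pm1$ and discount $\gamma\in[0,1)$. The policy $\pi$ is uniform. *Step* $t$ is the tuple $(X_{t-1},A_t,R_t,X_t)$, where the law of the reward and next state depends only on $(X_{t-1},A_t)$. The induced chain has transition matrix $\mathsf P$ and stationary distribution $\mu$. Trajectories are stationary, and we extend them to $t\in\mathbb Z$ when convenient.

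For a function $f$ of the state we write $f_t=f(X_t)$. The value function is $V$, the temporal difference is $\delta_t=R_t+\gamma V_t-V_{t-1}$, and $H=1/(1-\gamma^2)$. We write $|\cdot|$ for the Euclidean norm and $\|Y\|=(\mathbb E|Y|^2)^{1/2}$. The letter $C$ denotes absolute constants that may change from line to line.

### Differential Eligibility Vectors

With the feature $\phi(x,a)=a$ and $\lambda=1$, the differential eligibility vector is $z_t=\gamma z_{t-1}+A_t$. Its stationary conditional mean $w(x)=\mathbb E[z_t\mid X_t=x]$ is the *expected trace* (van Hasselt et al. 2021). Let $\mathcal C(S,\gamma)$ be the class of MDPs such that

1. the advantage is $\mathsf A^\pi(x,a)=\theta a$ for some $\theta$;
2. $|R_t|$, $|\delta_t|$, $|V(x)|$ and $|w(x)|$ are at most $1$;
3. $\mu(x)\le2/S$, and all expected hitting and return times are at most $10S$.

Kac's formula then gives $\mu(x)\ge1/(10S)$. The task is to estimate $\theta$.

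Started from $z_0=0$, LSTDQ with DEV (Melo 2011) divides $\sum_{t\le n}z_tR_t$ by $\sum_{t\le n}z_t(A_t-\gamma A_{t+1})=n-\gamma z_nA_{n+1}$. We drop the boundary term and set
$$\hat\theta_{\rm DEV}=\frac1n\sum_{t=1}^nz_tR_t.$$
Summation by parts gives
$$n(\hat\theta_{\rm DEV}-\theta)=\sum_t(z_t\delta_t-\theta)+\sum_tA_tV_{t-1}-\gamma z_nV_n.$$
Given the past and $A_t$, the mean of $\delta_t$ is $\theta A_t$, so both sums are martingales. Since $\mathbb Ez_t^2\le H$, every MDP in the class satisfies
$$n\,\mathbb E(\hat\theta_{\rm DEV}-\theta)^2\le(\sqrt H+2)^2\qquad\text{for }n\ge H.\tag{1}$$

### Learning with Bounded Memory

An *$m$-bit algorithm*, $m\ge1$, keeps a string $W_t\in\{0,1\}^m$, with $W_0$ fixed. The string $W_t$ is an arbitrary function of $W_{t-1}$, step $t$, the time $t$ and an independent random seed $\zeta$. The estimate $\hat\theta$ is a function of $(W_n,\zeta)$. The algorithm may know $S$, $\gamma$ and $n$, and computation is free. With negligible rounding error, DEV is an $O(\log n)$-bit algorithm.

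We use two facts about a smooth family of laws with parameter $\epsilon\in[-\epsilon_0,\epsilon_0]$ and Fisher information at most $J$. By the van Trees inequality (Gill and Levit 1995), every estimator of $\epsilon$ has worst-case mean squared error at least $(J+10/\epsilon_0^2)^{-1}$. By Cauchy–Schwarz, the laws at $0$ and $\epsilon_0$ are within $\frac12\epsilon_0\sqrt J$ in total variation.

## 3 Limits of Learning with Little Memory

In this section we construct MDPs in which the state shows which past action is being rewarded, but only to a learner that stores a large table. We then bound the information that an $m$-bit algorithm can extract from them.

### An Encrypted Register

**Example 1.** Fix $\beta\in[0,\gamma]$ with $\tau=1/(1-\beta)\le N$. Let $|\epsilon|\le\epsilon_0\le1/(2\tau)$ and $c=1/(1+2\tau\epsilon_0)$.

A *register* $u_t\in\{\pm1\}$ keeps its previous value with probability $\beta$. Otherwise it is reset, to $A_t$ with probability $3/4$ and to $-A_t$ with probability $1/4$. The reward is $R_t=cr_t$, where $r_t\in\{\pm1\}$ is drawn with mean $\epsilon u_t$.

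An independent stationary *clock* $i_t\in\{1,\dots,N\}$ is of one of two kinds. The *cyclic* clock advances by one modulo $N$, except that it skips position $N$ with probability $1/2$, which makes it aperiodic. The *i.i.d.* clock is uniform at each step. For a fixed *key* $\xi\in\{\pm1\}^N$, the state is
$$X_t=(i_t,\;u_t\xi_{i_t}).$$

This is a fully observed MDP with $S$ states. From $\mathbb E[u_t\mid u_{t-1},A_t]=\beta u_{t-1}+\frac{1-\beta}2A_t$ we get
$$V_t=\frac{c\epsilon\beta}{1-\gamma\beta}u_t,\qquad w_t=\frac{1-\beta}{2(1-\gamma\beta)}u_t,\qquad\theta=\frac{c\epsilon(1-\beta)}{2(1-\gamma\beta)}.\tag{2}$$
Conditions 1 and 2 follow, since $|V_t|\le c\tau\epsilon_0$. Also $\mu(x)\le1/(S-1)$.

From any start, either clock visits a given position during the times $N+1,\dots,2N$ with probability at least $1/2$. At the first such visit the register has a given value with probability at least $(1-\beta^N)/2>0.3$. Expected hitting and return times are therefore at most $7S$, and the MDP belongs to $\mathcal C(S,\gamma)$. ◇

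Each key bit is easy to learn, since $\xi_i$ is the sign of the correlation between $A_t$ and the second component of $X_t$ when $i_t=i$. The difficulty is to retain many of them. A learner that ignores the state can only predict the register from the actions, by
$$\alpha_t=\frac{1-\beta}2\sum_{l\ge0}\beta^lA_{t-l},\qquad j_0\triangleq\mathbb E\alpha_t^2=\frac{1-\beta}{4(1+\beta)}.$$

### Optimality of DEV

The next result shows that a small memory yields hardly more than $j_0$ units of information per step.

**Proposition 1.** *In Example 1, let $\xi$ be uniformly random and $1\le L\le n$. Suppose that, among any $L+1$ consecutive times, each time shares its clock position with another with probability at most $\chi$. Then for every $m$-bit algorithm, the Fisher information of $(W_n,\zeta)$ about $\epsilon$ satisfies*
$$J(\epsilon)\le nj_0\Big(1+C\tau\sqrt{|\epsilon|+\chi+m/L}\Big)^2.$$

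*Proof.* The full argument is in Appendix A. We cut the trajectory into blocks of length $L$, inside which the key acts as a one-time pad. Only $m$ bits about the key enter a block, and only $m$ bits about its rewards leave it. We show that these bits recover an amount $O(\tau m)$ of the hidden information, even if the key is later revealed. □

**Theorem 2.** *For $n\ge S$, every $m$-bit algorithm satisfies*
$$\sup_{\mathcal C(S,\gamma)}n\,\mathbb E(\hat\theta-\theta)^2\ \ge\ H\Big(1-CH\sqrt{m/S}-CHn^{-1/5}\Big).$$
*With $(m/S)^{1/4}$ in place of $\sqrt{m/S}$, the bound holds already on the subclass whose chains are within $\gamma^t$ of stationarity in total variation after $t$ steps.*

*Proof.* Taking $C\ge2$, we may assume that $H\sqrt{m/S}$ and $Hn^{-1/5}$ are at most $1/2$. Then $\beta=\gamma$ and $\epsilon_0=n^{-2/5}$ are admissible in Example 1, because $\tau\le2H$. By (2), $(\theta/\epsilon)^2=c^2Hj_0$. The van Trees inequality and Proposition 1 bound the supremum below by
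$$\frac{c^2H}{\big(1+C\tau\sqrt{\epsilon_0+\chi+m/L}\big)^2+10n^{-1/5}/j_0}.$$
Here $1/j_0\le16H$ and $c^2\ge1-8H\epsilon_0$. For the first claim, use the cyclic clock with $L=N-2$ and $\chi=0$. For the second, use the i.i.d. clock with $L=\lceil\sqrt{mN}\rceil$ and $\chi=L/N$. □

Together with (1), this shows that DEV is asymptotically minimax when $H\to\infty$, $m=o(S/H^2)$, $n\ge S$ and $n/H^5\to\infty$. The competing algorithm may even know everything about Example 1 except $\xi$ and $\epsilon$.

## 4 Learning with a Partial Critic

We now describe how to spend additional memory, and show that this way of spending it is optimal up to a logarithmic factor.

### DEV with Rotating Tables

Fix a prime $k\le2S$ and set
$$\lambda=1-k^{-1/2},\quad\rho=\gamma\lambda,\quad\eta=\gamma(1-\lambda),\quad T=\lfloor n/(2k^2)\rfloor,\quad\Delta=n^{-1/4}.$$
Let $x_0,x_1,\dots$ be the base-$k$ digits of $x$. Put $h(x)=x_0+\sum_{l\ge1}s_lx_l\bmod k$, with independent uniform coefficients $s_l$, and let $h'$ be an independent copy of $h$. Each cell $\{h=i\}$ has at most $\lceil S/k\rceil$ states. Also draw, once, a uniformly shifted grid of spacing $\Delta$.

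For each of the $k^2$ pairs $(i,j)$, the algorithm runs two stages of $T$ steps. All traces start at zero in each stage.

*Pilot stage.* For each $x$ with $h(x)=i$ or $h'(x)=j$, average the quantities
$$\mathbf 1\{X_t=x\},\qquad z_t\mathbf 1\{X_t=x\},\qquad R_t\sum_{l\ge0}\gamma^l\mathbf 1\{X_{t-1-l}=x\}.$$
These estimate $\mu(x)$, $\mu(x)w(x)$ and $\mu(x)V(x)$. Divide the last two by the first, taking $0$ if it vanishes. Clip the ratios to $[-1,1]$ and round them down to the grid. Call the results $f(x)$ and $v(x)$.

*Main stage.* Let $f^i=kf\,\mathbf 1\{h=i\}$ and $v^j=kv\,\mathbf 1\{h'=j\}$. Compute
$$y^i_t=\rho y^i_{t-1}+A_t+\eta f^i_{t-1},\qquad Y_t^{ij}=y^i_t(R_t+\eta v^j_t)-\eta f^i_tv_t,\tag{3}$$
and add $Y^{ij}_t$ to a running total. At the end of the stage, discard the tables.

The output is the total divided by $k^2T$. The rounding ensures that, with good probability, a table entry is reproduced exactly each time it is relearned. The biases of the individual stages then cancel.

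**Proposition 3.** *If $n\ge C(SH)^{22}$, this algorithm uses at most $C\lceil S/k\rceil\log n$ bits. On every MDP in $\mathcal C(S,\gamma)$ it satisfies $(\hat\theta-\theta)^2\le C\sqrt k/n$ with probability at least $3/4$.*

*Proof.* See Appendix A. □

### The Square-Root Law

Let $e_{n,m}$ be the infimum of those $e$ for which some $m$-bit algorithm has $\mathbb P[|\hat\theta-\theta|\le e]\ge3/4$ throughout $\mathcal C(S,\gamma)$.

**Theorem 4.** *If $n\ge C(SH)^{22}$ and $m\ge C\log n$, then*
$$\frac1C\min\Big\{H,\,1+\sqrt{\frac Sm}\Big\}\ \le\ n\,e_{n,m}^2\ \le\ C\min\Big\{H,\,1+\sqrt{\frac{S\log n}m}\Big\}.$$
*The lower bound requires only $n\ge S^3$ and $m\ge1$.*

*Proof.* For the upper bound, use the better of (1) and Proposition 3. By Bertrand's postulate, the least prime that meets the memory budget satisfies $k\le2S$ and $k\le C(1+S\log n/m)$.

For the lower bound, use the cyclic clock with
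$$\tau=\min\Big\{\frac1{1-\gamma},\ \max\{1,\sqrt{S/m}\}\Big\},\qquad\epsilon_0=c_0\sqrt{\tau/n},$$
where $c_0\le1/2$ is a constant. Since $\tau\le\sqrt S$ and $n\ge S^3$, we have $\tau^2\epsilon_0\le c_0$, so these values are admissible.

If $m\le S$, Proposition 1 with $L=N-2$ gives $J\le Cn/\tau$. If $m>S$, then $\tau=1$, and the same bound holds because the whole trajectory and the key carry information $n/(1-\epsilon^2)$.

For small $c_0$, the laws of $(W_n,\zeta)$ at $\epsilon=0$ and $\epsilon=\epsilon_0$, averaged over keys, are thus within $1/4$ in total variation. By (2) and $\beta\le\gamma$, the two values of $\theta$ differ by at least $\epsilon_0/8$. An error below $\epsilon_0/16$ with probability $3/4$ would force total variation at least $1/2$. Hence $e_{n,m}\ge\epsilon_0/16$. □

## 5 Discussion

On $\mathcal C(S,\gamma)$, doing without an auxiliary function costs a factor of order $H$ in squared error. No redesign of DEV avoids that cost with $o(S/H^2)$ bits, and a guarantee independent of both $H$ and $S$ requires $\Omega(S)$ bits.

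Earlier comparisons between traces and critics analyze particular estimators (Greensmith, Bartlett, and Baxter 2004; Cheikhi and Russo 2023; Pan and Schölkopf 2026). Efficiency and minimax bounds (Kallus and Uehara 2020; Duan and Wainwright 2022) allow unlimited memory. By Theorem 4, no bound of that kind can exceed order $1/n$ on our class for long trajectories. Memory lower bounds are known for learning high-dimensional targets from independent samples (Raz 2016; Quan and Lin 2022), including a recent one based on the Fisher information of the memory state (Wu, Wang, and Deng 2026). We know of no earlier memory–accuracy trade-off for advantage estimation.

Several of our tools are borrowed. The trace bound inside Lemma 5 is the argument of Barnes, Han, and Özgür (2020), and the lemma is close to the bound of Hadar et al. (2019) on the communication needed to estimate a correlation. The additional work here is to reduce an encrypted Markov chain to such a problem without losing the leading constant. The update (3) combines the $\lambda$-return (Schulman et al. 2016) with the mixture trace of van Hasselt et al. (2021), in a doubly robust form in the spirit of Kallus and Uehara (2020). Rounding to a shifted grid for reproducibility comes from Saks and Zhou (1999) and Impagliazzo et al. (2022).

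Some questions remain open. Our upper bound covers two actions and one parameter, requires a very long trajectory, and leaves a gap of $\sqrt{\log n}$. The sharp lower bound uses a slowly mixing clock. For rapidly mixing chains we prove optimality of DEV only for $m=o(S/H^4)$. Finally, our learner observes a fixed policy and does not choose its actions.

## A Proofs

### Two Lemmas for the Lower Bound

Products of sign vectors are taken coordinatewise.

**Lemma 5.** *Let $u=(u^1,\dots,u^p)$ consist of independent random sign vectors, and let $\nu$ have independent symmetric entries in $[-1,1]$. Let $\xi=(\xi^0,\dots,\xi^p)$ be a uniform sign vector, with $\xi^j$ as long as $u^j$ for $j\ge1$. Suppose that $u$, $\nu$ and $(W,\xi)$ are mutually independent, that $W'$ is a function of $(W,\nu,\xi^0,u^1\xi^1,\dots,u^p\xi^p)$, and that $W,W'\in\{0,1\}^m$. If the index sets $I_j$ are disjoint and $D_j(u^j)\in\mathbb R^{I_j}$ has mean zero and norm at most $\kappa$, then*
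$$\Big\|\mathbb E\Big[\sum_j\langle\nu_{I_j},D_j(u^j)\rangle\;\Big|\;W,W',\xi\Big]\Big\|\le5\kappa\sqrt m.$$

*Proof.* By scaling, take $\kappa=1/2$. Generate $u^j$ as $u^{j,\sigma_j}$, where $u^{j,+},u^{j,-}$ are independent copies and $\sigma_j$ is a uniform sign. The unused copies are independent of $(u,\nu,W,\xi)$. We may therefore replace $D_j(u^j)$ by
$$D_j(u^{j,\sigma_j})-D_j(u^{j,-\sigma_j})=\sigma_jB_j,\qquad B_j=D_j(u^{j,+})-D_j(u^{j,-}),$$
where $|B_j|\le1$.

Extra conditioning can only increase the norm to be bounded. Condition on all the pairs and on $\xi^0$. If $u^{j,+}=u^{j,-}$, condition also on $\xi^j$ and drop the zero term. Otherwise condition on the unordered pair $\{\xi^j,\xi^ju^{j,+}u^{j,-}\}$. Let $\bar\xi^j$ be its lexicographically first member, and put $s_j=1$ if $\xi^j=\bar\xi^j$ and $s_j=-1$ otherwise.

Under this conditioning $s$ is uniform, and $u^j\xi^j=u^{j,\omega_j}\bar\xi^j$ with $\omega_j=\sigma_js_j$. Thus $W'$ is a function of $(W,\nu,\omega)$, and $(\nu,\omega)$ is independent of $(W,s)$. Our sum equals $\langle s,Z\rangle$, where $Z_j=\omega_j\langle\nu_{I_j},B_j\rangle$. Since the $I_j$ are disjoint,
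$$\mathbb Ee^{\langle a,Z\rangle}\le e^{|a|^2/2}\quad\text{for all }a.\tag{4}$$

Let $\hat Z=\mathbb E[Z\mid W,W']=\mathbb E[Z\mid W,W',s]$ and $M_o=\mathbb E[\hat Z\hat Z^\top\mid W=o]$. The squared norm to be bounded is $\mathbb E[s^\top M_Ws]$. Jensen's inequality gives $M_o\preceq\mathbb EZZ^\top\preceq I$.

Given $W=o$, consider a value of $W'$ with probability $q$. Applying Jensen's inequality to (4), with $a$ the corresponding value of $\hat Z$, gives $|\hat Z|^2\le2\ln(1/q)$. Hence $\operatorname{tr}M_o\le2m\ln2$. For a standard Gaussian vector $g$,
$$\mathbb Ee^{s^\top M_os/4}=\mathbb Ee^{\langle g,M_o^{1/2}s\rangle/\sqrt2}\le\mathbb Ee^{g^\top M_og/4}=\det(I-M_o/2)^{-1/2}\le e^{\operatorname{tr}M_o/2}\le2^m.$$
Summing over $o$ and using Jensen's inequality once more, $\exp(\frac14\mathbb E[s^\top M_Ws])\le4^m$. The squared norm is therefore at most $8m\ln2\le25\kappa^2m$. □

**Lemma 6.** *In Example 1, let $A=(A_t)_{t\in\mathbb Z}$. For finite sets of times $D\subset D'$ and $d=\operatorname{dist}(t,D'\setminus D)$,*
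$$\big|\mathbb E[u_t\mid A,u_{D'}]-\mathbb E[u_t\mid A,u_D]\big|\le16\beta^d.$$

*Proof.* We may assume $t\notin D'$ and $\beta^d\le1/2$. Given $A$, the register is a Markov chain whose $d$-step kernels have the form $\beta^d\mathbf 1\{y=x\}+(1-\beta^d)q(y)$, with $q\ge1/4$. The conditional law of $u_t$ is proportional to $F_-(x)F_+(x)$, where $F_-$ is its law given the earlier observations and $F_+$ is the likelihood of the later ones.

Suppose $D'$ has a point at distance less than $d$ on one side of $t$. The nearest such point lies in $D$, so the factor for that side is the same for $D$ and $D'$, up to a constant.

Otherwise, for both sets, the factor has the form
$$F_-(x)=(1-\beta^d)q(x)+\beta^dq'(x)\quad\text{or}\quad F_+(x)=(1-\beta^d)\sum_yq(y)g(y)+\beta^dg(x),$$
with $q'$ a distribution and $g\ge0$. The two values of $F_-/q$, respectively $F_+$, then have ratio at most $1+8\beta^d$.

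The two log-odds of $u_t$ thus differ by at most $32\beta^d$. The mean is the hyperbolic tangent of half the log-odds, and the claim follows. □

### The Information Bound (Proposition 1)

*Reduction to a block.* Split the trajectory into at most $2n/L$ blocks of at most $L$ steps. Reveal $\zeta$, the clock path, $\xi$, and the pairs $(W_t,u_t)$ at the block boundaries. This can only increase the Fisher information. Given the first three, the pairs form a Markov chain whose initial law does not involve $\epsilon$. The information is therefore a sum over blocks.

Number the times of one block $0,\dots,\ell$, and let $W,W'$ be the memory at its ends. It contributes $\|\mathbb E[\Sigma\mid\mathcal B]\|^2$, where
$$\Sigma=\sum_{t=1}^\ell\frac{u_tr_t}{1+\epsilon u_tr_t},\qquad\mathcal B=\sigma(\zeta,\text{clock},\xi,W,W',u_0,u_\ell).$$

Generate the rewards from i.i.d. variables $\nu_t$, equal to $0$ with probability $|\epsilon|$ and otherwise to a uniform sign. Set $r_t=\nu_t$ if $\nu_t\ne0$, and $r_t=\operatorname{sgn}(\epsilon)u_t$ otherwise. Given all the original variables, $\nu_t$ has mean $(1-|\epsilon|)r_t/(1+\epsilon u_tr_t)$. Hence
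$$(1-|\epsilon|)\,\mathbb E[\Sigma\mid\mathcal B]=\mathbb E\Big[\sum_{t=1}^\ell\nu_tu_t\;\Big|\;\mathcal B\Big].\tag{5}$$

Let $\mathcal P$ consist of $0$, $\ell$, the times with $\nu_t=0$, and the times whose clock position occurs more than once in the block. Then $\mathbb E|\mathcal P|\le2+\ell(|\epsilon|+\chi)$. Let $\mathcal O$ be generated by $\zeta$, the clock, $(A_t,|\nu_t|)_{1\le t\le\ell}$ and $u_{\mathcal P}$.

Given $\mathcal O$, the block's register path $u$, the vector $\nu$ and $(W,\xi)$ are mutually independent, and $\xi$ is uniform. Moreover, $W'$ is a function of $W$, $\nu$ and the encrypted bits $u_t\xi_{i_t}$. We split the sum in (5) using $\bar u_t=\mathbb E[u_t\mid\mathcal O]$.

*The visible part.* The set $\mathcal P$ is independent of the actions and the register. By the Markov property, $\bar u_t=\mathbb E[u_t\mid A,\mathcal P,u_{\mathcal P}]$, while $\alpha_t=\mathbb E[u_t\mid A]$. So $\mathbb E\bar u_t^2=j_0+\mathbb E(\bar u_t-\alpha_t)^2$. Lemma 6 with $D=\emptyset$, together with $\sum_{l\in\mathbb Z}\beta^{2|l|}\le\tau$, yields
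$$\Big\|\sum_t\nu_t\bar u_t\Big\|^2\le\ell j_0+256\,\tau\,\mathbb E|\mathcal P|.\tag{6}$$

*The hidden part.* Cut $\{1,\dots,\ell\}$ into consecutive intervals $I_j$ of length $\lceil\tau\rceil$, the last possibly shorter. Intervals with an index out of range are empty. Define windows
$$K_{j,k}=(I_{j-k}\cup\dots\cup I_{j+k})\setminus\mathcal P\quad(k\ge0),\qquad K_{j,-1}=\emptyset.$$
For $t\in I_j$, let $u_t^{(k)}$ be the mean of $u_t$ given $\mathcal O$ and the register outside $K_{j,k}$. Then $u_t-\bar u_t$ is the finite sum over $k\ge0$ of $d_t^{(k)}=u_t^{(k-1)}-u_t^{(k)}$. Since $\beta^{\lceil\tau\rceil}\le1/e$, Lemma 6 gives $|d_t^{(k)}|\le16e^{1-k}$.

Fix $k$ and a residue class of $j$ modulo $2k+2$. Let $\mathcal G$ be generated by $\mathcal O$ and the register outside the windows $K_{j,k}$ of this class. Consecutive windows are separated by a whole interval. Given $\mathcal G$, the Markov property therefore shows that the restrictions $u^j=u_{K_{j,k}}$ are independent, and that $(d_t^{(k)})_{t\in I_j}$ is a mean-zero function of $u^j$.

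The windows avoid $\mathcal P$, so each key bit used in them occurs only once in the block. Thus Lemma 5 applies conditionally on $\mathcal G$, with $\xi^0$ the remaining key bits and $\kappa=16e^{1-k}\sqrt{2\tau}$. Since $\mathcal B\subset\sigma(\mathcal G,W,W',\xi)$, summing over classes and over $k$ gives
$$\Big\|\mathbb E\Big[\sum_t\nu_t(u_t-\bar u_t)\;\Big|\;\mathcal B\Big]\Big\|\le\sum_{k\ge0}(2k+2)\,80e^{1-k}\sqrt{2\tau m}\le C\sqrt{\tau m}.\tag{7}$$

*Conclusion.* Combining (5)–(7) and applying Minkowski's inequality over the blocks,
$$\sqrt{J/n}\le(1+2|\epsilon|)\Big(\sqrt{j_0}+C\sqrt{\tau(|\epsilon|+\chi+m/L)}\Big).$$
The claim follows from $j_0\ge1/(8\tau)$. □

### Fluctuations of State-Indexed Traces

From here on, the MDP is any member of $\mathcal C(S,\gamma)$ and we use the parameters of Section 4. We now put $\tau=\sqrt k$, so that $1/(1-\rho)\le\tau\le S\le T$ and $\eta\le1/\tau$.

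Fix $x$, and let $g(y)$ be $\mu(x)$ times the expected time to reach $x$ from $y$, with $g(x)=0$. Then $\mathsf Pg-g=\mathbf 1_x-\mu(x)$. Telescoping gives, for all $y$ and $s$,
$$\Big|\sum_{l<s}\big(\mathsf P^l(y,x)-\mu(x)\big)\Big|\le10S\mu(x)\le20.\tag{8}$$

Let $p_t,q_t$ be functions of step $t$ bounded by $1$, and let $\Xi=\sum_{t=1}^{s}(p_tq_{t+l}-\mathbb Ep_0q_l)$ for some $l\ge0$. Then
$$\big|\mathbb E[\Xi\mid\text{steps up to }0]\big|\le10S,\qquad\|\Xi\|^2\le Cs(l+S).\tag{9}$$
The first bound follows by summing (8) over $x$ against $\mathbb E[p_1q_{1+l}\mid X_0=x]$. For the second, bound the covariances at lags up to $l$ trivially and use the first bound for the remaining lags.

For a stationary vector process $Z_t$, define the seminorm
$$\sigma(Z_t)=T^{-1/2}\Big\|\sum_{t=1}^T(Z_t-\mathbb EZ_t)\Big\|.$$
Let $e_t\in\mathbb R^S$ be the indicator vector of $X_t$, and put $\ell_t=\sum_{l\ge0}\rho^le_{t-l}$ and $\ell^*_t=\sum_{l\ge0}\rho^le_{t+l}$.

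**Lemma 7.** *Both $\mathbb E[|\ell_t|^2\mid X_t]$ and $\mathbb E[|\ell^*_t|^2\mid X_t]$ are at most $44/(1-\rho^2)$. For bounded vector-valued functions $G_t$ of $X_t$ and $g_t$ of step $t$,*
$$\sigma(e_t\otimes G_t)\le C\|G_0\|,\quad\sigma(\ell_{t-1}\otimes g_t)\le C\Big\|\sum_{l\ge0}\rho^lg_{1+l}\Big\|,\quad\sigma(\ell^*_t\otimes g_t)\le C\Big\|\sum_{l\ge0}\rho^lg_{-l}\Big\|.$$

*Proof.* Abel summation of (8) gives $\sum_l\rho^l\mathsf P^l(x,x)\le20+\tau\mu(x)\le22$. Expanding the square proves the bound for $\ell^*_t$. The reversed chain has the same return probabilities, which gives the bound for $\ell_t$.

By (8), the number of visits to $x$ in $T$ steps has variance at most $40T\mu(x)$. Multiplying by $|G(x)|^2$ and summing over $x$ proves the first displayed inequality.

For the second, let $K=\|\sum_l\rho^lg_{1+l}\|$ and $G(x)=\mathbb E[\sum_l\rho^lg_{1+l}\mid X_0=x]$. The variables $d_t=g_t+\rho G_t-G_{t-1}$ are martingale differences, and $\sum_l\rho^lg_{1+l}=G_0+\sum_l\rho^ld_{1+l}$. Hence $\|G_0\|\le K$ and $\|d_t\|^2\le(1-\rho^2)K^2$. Now write
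$$\ell_{t-1}\otimes g_t=\ell_{t-1}\otimes d_t+e_t\otimes G_t+(\ell_{t-1}\otimes G_{t-1}-\ell_t\otimes G_t).$$
The first term is a martingale difference of squared norm at most $44K^2$, because its factors are independent given $X_{t-1}$. The second was treated above. The third telescopes and contributes at most $2K\sqrt{44\tau/T}\le CK$.

The last inequality is the second one applied to the reversed trajectory. □

### Accuracy of Rotating Tables (Proposition 3)

*Pilot stages.* By (9), each pilot average has $L^2$ error at most
$$C\sum_l\gamma^l\Big(\sqrt{(l+S)/T}+l/T\Big)\le CH^2\sqrt{S/T}.$$
If $|a|\le\mu(x)$, the clipped ratio $\hat a/\hat\mu$ is within $(|\hat a-a|+3|\hat\mu-\mu(x)|)/\mu(x)$ of $a/\mu(x)$. Each ratio therefore has mean absolute error at most $CH^2S^{3/2}T^{-1/2}$.

A randomly shifted grid separates two numbers with probability at most their distance divided by $\Delta$. There are at most $2Sk^2$ ratios. So, except with probability $CH^2S^{11/2}n^{-1/4}\le1/8$, each is rounded exactly as the corresponding true value would be.

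It thus suffices to analyze the ideal algorithm in which $f$ and $v$ are the roundings of $w$ and $V$ in every stage. Fix the grid. Then $f$ and $v$ are deterministic, bounded by $2$, and within $\Delta$ of $w$ and $V$.

*Bias.* We first use the stationary versions of the traces. Let
$$p_t=A_t+\eta f_{t-1},\qquad q_t=R_t+\eta v_t,\qquad y_t=\sum_{l\ge0}\rho^lp_{t-l}.$$
For any $h,h'$, the average of $Y^{ij}_t$ over $(i,j)$ is $Y_t=y_tq_t-\eta f_tv_t$. Put $U_t=(\eta f_t+\rho y_t)V_t$. The identity $R_t+\eta V_t=\delta_t+V_{t-1}-\rho V_t$ gives
$$Y_t=(y_t\delta_t+A_tV_{t-1})+(U_{t-1}-U_t)+\eta(y_t-f_t)(v_t-V_t).\tag{10}$$
The first bracket is $\theta$ plus a martingale difference.

Next, $z_t=\sum_l\rho^l(A_{t-l}+\eta z_{t-l-1})$, and $\mathbb E[z_s\mid X_t]=\mathbb E[w_s\mid X_t]$ for $s\le t$. It follows that $|\mathbb E[y_t\mid X_t]-w_t|\le\Delta$. Therefore
$$|\mathbb EY_t-\theta|\le2\Delta^2=2n^{-1/2}.\tag{11}$$

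*Variance of a stage.* We have $\|y_t\|\le\sqrt\tau+2$. The same bound holds for
$$\sum_l\rho^lq_{1+l}=V_0+\sum_l\rho^l\delta_{1+l}+\eta\sum_l\rho^l(v-V)_{1+l}.$$
Moreover, $y_te_t-p_t\ell_t^*=\rho(y_{t-1}\ell^*_t-y_t\ell^*_{t+1})$ telescopes, and $\|y_t\ell^*_{t+1}\|\le C\tau$. Lemma 7 now shows that each of
$$\sigma(f_te_t),\quad\sigma(v_te_t),\quad\sigma(y_te_t),\quad\sigma(q_t\ell_{t-1}),\quad\sigma(\ell_{t-1}\otimes e_t)$$
is at most $C\sqrt\tau$. The vector $v-V$ has norm at most $\Delta\sqrt S\le1$, so (10) also gives $\sigma(Y_t)\le C\sqrt\tau$.

Put $a=f^i-f$ and $b=v^j-v$. Expanding (3),
$$Y^{ij}_t=Y_t+\eta\langle a,\,q_t\ell_{t-1}-v_te_t\rangle+\eta\langle b,\,y_te_t\rangle+\eta^2\langle a\otimes b,\,\ell_{t-1}\otimes e_t\rangle.$$
Average over uniform $(i,j)$ and over $h,h'$. The vectors $a$ and $b$ are then independent, and
$$\mathbb E[a(x)a(x')]=f(x)f(x')\big(k\,\mathbb P[h(x)=h(x')]-1\big).$$
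The last factor is $k-1$ if $x=x'$, is $-1$ if $x$ and $x'$ differ only in the digit $x_0$, and is $0$ otherwise. It forms a block-diagonal matrix with blocks $kI-\mathbf 1\mathbf 1^\top$. Hence $\mathbb Eaa^\top\preceq4kI$, and likewise for $b$. We obtain
$$\mathbb E\,\sigma(Y_t^{ij})^2\le C\tau(1+\eta^2k+\eta^4k^2)\le C\tau.\tag{12}$$

*Combining the stages.* Condition on $h,h'$. Starting the trace at zero changes the sum over a main stage by at most $Ck^2\tau^2\le CS^4$. By (9), the mean of that sum, given all earlier steps, is within $Ck^2\sum_l\rho^l(l+S)\le CS^4$ of $T\,\mathbb EY^{ij}_t$.

After these conditional means are subtracted, the sums of different stages are orthogonal, with norms at most $\sqrt T\sigma(Y_t^{ij})+CS^4$. Averaging over $h,h'$ and using (11) and (12), the ideal algorithm satisfies
$$\|\hat\theta-\theta\|\le2n^{-1/2}+C\sqrt{\tau/n}+CS^6/n\le C\sqrt{\tau/n}.$$
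Chebyshev's inequality at level $1/8$ gives the stated accuracy.

*Memory.* The algorithm holds $O(1)$ numbers for each of at most $2\lceil S/k\rceil$ states. Table entries are stored as integer grid indices. All other numbers are polynomially bounded in $n$, and keeping them to precision $n^{-C}$ perturbs each average by at most $1/n$. This affects none of the estimates above. □

## References

Barnes, L.; Han, Y.; and Özgür, A. 2020. Lower bounds for learning distributions under communication constraints via Fisher information. *J. Machine Learning Research* 21.

Baxter, J., and Bartlett, P. 2001. Infinite-horizon policy-gradient estimation. *J. Artificial Intelligence Research* 15:319–350.

Bhatnagar, S.; Sutton, R.; Ghavamzadeh, M.; and Lee, M. 2007. Incremental natural actor-critic algorithms. In *Adv. Neural Information Proc. Systems*, vol. 20.

Cheikhi, D., and Russo, D. 2023. On the statistical benefits of temporal difference learning. In *Proc. Int. Conf. Machine Learning*.

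Duan, Y., and Wainwright, M. 2022. Policy evaluation from a single path: Multi-step methods, mixing and mis-specification. arXiv:2211.03899.

Gill, R., and Levit, B. 1995. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* 1:59–79.

Greensmith, E.; Bartlett, P.; and Baxter, J. 2004. Variance reduction techniques for gradient estimates in reinforcement learning. *J. Machine Learning Research* 5:1471–1530.

Hadar, U.; Liu, J.; Polyanskiy, Y.; and Shayevitz, O. 2019. Communication complexity of estimating correlations. In *Proc. ACM Symp. Theory of Computing*.

Impagliazzo, R.; Lei, R.; Pitassi, T.; and Sorrell, J. 2022. Reproducibility in learning. In *Proc. ACM Symp. Theory of Computing*.

Kallus, N., and Uehara, M. 2020. Statistically efficient off-policy policy gradients. In *Proc. Int. Conf. Machine Learning*.

Melo, F. 2011. Differential eligibility vectors for advantage updating and gradient methods. In *Proc. AAAI Conf. Artificial Intelligence*.

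Pan, H.-R., and Schölkopf, B. 2026. On the variance of temporal difference learning and its reduction using control variates. arXiv:2606.20357.

Peters, J.; Vijayakumar, S.; and Schaal, S. 2005. Natural actor-critic. In *Proc. European Conf. Machine Learning*, 280–291.

Quan, M., and Lin, Z. 2022. Optimal one-pass nonparametric estimation under memory constraint. arXiv:2208.08668.

Raz, R. 2016. Fast learning requires good memory: A time-space lower bound for parity learning. In *Proc. IEEE Symp. Foundations of Computer Science*.

Saks, M., and Zhou, S. 1999. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. *J. Computer and System Sciences* 58:376–403.

Schulman, J.; Moritz, P.; Levine, S.; Jordan, M.; and Abbeel, P. 2016. High-dimensional continuous control using generalized advantage estimation. In *Proc. Int. Conf. Learning Representations*.

van Hasselt, H.; Madjiheurem, S.; Hessel, M.; Silver, D.; Barreto, A.; and Borsa, D. 2021. Expected eligibility traces. In *Proc. AAAI Conf. Artificial Intelligence*.

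Wu, Z.; Wang, Z.; and Deng, M. 2026. The cost of working memory in streaming mean estimation. arXiv:2610.39540.
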